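\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\pd}{Pr_{des}}
\newcommand{\go}{\pi_{GO}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{\LARGE\bf A Short Proof of Guaranteed Temporal Logic Constraint Satisfaction During Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-paragraph proof of the theorem of Aksaray, Yaz{\i}c{\i}o\u{g}lu, and Asarkaya that their pruned Q-learning algorithm meets a temporal logic constraint with a prescribed probability in every episode. The distance to acceptance is finite initially and stays finite, and at the deadline only accepting states have finite distance. This proves the theorem exactly as stated, and even gives probability one. It also shows that one hypothesis is stronger than it appears. We therefore examine its natural weaker reading, in which distance ignores the deadline. An explicit example shows that the statement is false under that reading. A single stopping time recovers the full guarantee if the switch to the backup policy lasts until acceptance, and a weaker bound holds for the unmodified algorithm.
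\end{abstract}

\section{Introduction}
An agent that learns during a mission has to respect its constraints while it is still exploring. In reinforcement learning (RL), a common way to ensure this is to restrict the available actions. Aksaray, Yaz{\i}c{\i}o\u{g}lu, and Asarkaya \cite{aya} do so for a Markov decision process (MDP) with a bounded temporal logic constraint. Their main result, \cite[Thm.~1]{aya}, states that each episode satisfies the constraint with at least a desired probability $\pd$. Their argument first establishes a binomial estimate for a backup policy. It then treats three cases, according to the last time at which the learner chose an action.

The closest later work is by Lin et al.\ \cite{lin23}. They prove a guarantee for a different algorithm, in which a flag keeps the backup policy active once it is invoked. Their proof consists of a backward induction and, again, three cases. In \cite{lin25}, the backup policy is selected at random for a whole episode, and distance is measured without a deadline. More generally, shields enforce sure safety by keeping the state in an invariant set \cite{shield}. Probabilistic safety is more delicate: local tests need not give a global guarantee \cite{heck}, and one remedy is to add up the risks accepted at different times \cite{recreg}.

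Here we prove \cite[Thm.~1]{aya} by an invariance argument of the standard kind, applied to the states of finite distance (Theorem~\ref{main}). The proof needs no lemma, no probability estimate, and no analysis of the pruning rule or of the backup policy.

The proof uses the distance as it is defined in \cite{aya}, on the time-product MDP. Its authors may well have intended the distance without a deadline, so we settle that reading too: 1) the statement then becomes false (Section~\ref{example}); 2) it becomes true again with the flag of \cite{lin23}; and 3) a weaker bound holds without the flag. The last two results form Theorem~\ref{weak}, which borrows from \cite[Lemma~1]{aya} the idea that an unintended transition costs at most two steps. None of the three is needed for Theorem~\ref{main}.

\section{Preliminaries: Temporal Logic}
Let $\phi$ be a Time Window Temporal Logic (TWTL) formula \cite{twtl} over atomic propositions $AP$, with time bound $T$. A temporal relaxation $\phi(\tau)$ shifts the deadlines of $\phi$ by $\tau$. As in \cite{aya}, the constraint is given by a deterministic finite state automaton $(Q,q_{init},2^{AP},\delta,F)$ for the relaxed formula, whose accepting states are absorbing. A word that drives this automaton into $F$ satisfies a relaxation of $\phi$. The theorems below use nothing else about the logic.

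\section{Problem Statement}
Let $M=(S,A,\Delta_M,R)$ be a finite MDP with states $S$, actions $A$, transition probabilities $\Delta_M$, rewards $R$, and labeling $l:S\to2^{AP}$. Learning proceeds in episodes of $T$ actions. An episode $j$ that visits $s_0,\dots,s_T$ has the output word $\mathbf o_j=l(s_0)\cdots l(s_T)$.

\begin{problem}
Show that the learning algorithm of \cite{aya}, recalled below, satisfies
\begin{equation}\label{goal}
\Pr\big(\mathbf o_j\models\phi(\tau_j)\big)\ge\pd\qquad\text{for all }j\ge0,
\end{equation}
where $\tau_j$ is the relaxation in episode $j$.
\end{problem}

There is nothing to prove when $\pd=0$, so we take $\pd>0$ throughout.

\section{Proposed Approach}
We first recall the definitions, assumptions, and algorithms of \cite{aya}.

\begin{definition}[Product and Time-Product MDP]
The product MDP has states $p=(s,q)\in S\times Q$. Action $a$ leads from $(s,q)$ to $(s',\delta(q,l(s)))$ with probability $\Delta_M(s,a,s')$. The time-product MDP has states $z=(p,t)$ with $0\le t\le T$. For $t<T$, it moves $p$ in the same way and increases $t$ by one. Its initial states are $(s,q_{init},0)$, $s\in S$. In both MDPs, a state is \emph{accepting} if $q\in F$.
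\end{definition}

Fix $\epsilon\in[0,1)$. A transition is \emph{feasible} if its probability is positive, and \emph{$\epsilon$-stochastic} if its probability is at least $1-\epsilon$.

\begin{assumption}\label{known}
The agent knows which transitions are feasible and which are $\epsilon$-stochastic.
\end{assumption}

\begin{definition}[Distance]\label{dist}
The distance $d(z)$ is the length of a shortest path of $\epsilon$-stochastic transitions in the time-product MDP from $z$ to an accepting state. It is $\infty$ if there is no such path.
\end{definition}

This is the function $d^\epsilon$ of \cite[Defs.~4 and~5]{aya}. The value $\infty$ is specified there between the two definitions.

\begin{assumption}\label{timed}
Every feasible transition $z\to z'$ of the time-product MDP satisfies $d(z')\le d(z)+1$.
\end{assumption}

\begin{definition}[Backup Policy]
The policy $\go$ selects an action having an $\epsilon$-stochastic successor of least possible distance.
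\end{definition}

For $n\le k$, define
\[
b(k,n)=\sum_{i=0}^{\lfloor(k-n)/2\rfloor}\binom ki\epsilon^i(1-\epsilon)^{k-i}.
\]
For $n>k$, including $n=\infty$, the sum is empty and $b(k,n)=0$. In both cases $b(k,n)=\Pr(n+2\,\Bin(k,\epsilon)\le k)$, where $\Bin$ denotes a binomial variable. We call $z=(p,t)$ \emph{certified} if $b(T-t,d(z))\ge\pd$.

\smallskip\noindent\textbf{Alg.~1 (pruning).} At an accepting state, $Act(z)=A$. At any other state with $t<T$, $Act(z)$ consists of the actions whose feasible successors are all certified. (The test in \cite{aya} examines the farthest successor. This is equivalent, since $b(k,n)$ is nonincreasing in $n$.)

\smallskip\noindent\textbf{Alg.~2 (learning).} Each episode starts at $(s,q_{init},0)$, where $s$ is the current MDP state. At a state $z$, the Q-learner chooses an action from $Act(z)$ if this set is nonempty. Otherwise the action is $\go(z)$. The Q-value of the state and action just used is then updated.

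\begin{theorem}[Constraint Satisfaction]\label{main}
Let Assumptions~\ref{known} and~\ref{timed} hold, and suppose that
\begin{equation}\label{init}
b(T,d(z))\ge\pd\quad\text{for every initial state }z.
\end{equation}
Then Alg.~2 satisfies \eqref{goal}. In fact, each episode satisfies the constraint with probability one.
\end{theorem}

\begin{proof}
Let $z_0,\dots,z_T$ be the states of an episode. Since $\pd>0$, \eqref{init} gives $d(z_0)<\infty$. Almost surely every transition taken is feasible, so Assumption~\ref{timed} gives
\[
d(z_T)\le d(z_0)+T<\infty .
\]
Thus some path leads from $z_T$ to an accepting state. No transition leaves a state at time $T$, so $z_T$ is itself accepting. Hence $\mathbf o_j\models\phi(\tau_j)$.
\end{proof}

\begin{remark}[Strength of the Hypothesis]
The proof applies to every way of choosing actions. The reason is that Assumption~\ref{timed} forbids a step from finite to infinite distance, which is how a deadline gets missed. A weaker hypothesis was probably intended: the simulations in \cite{aya} contain failed episodes, and \cite{lin25} formulates the assumption on the product MDP. The rest of the paper concerns that hypothesis.
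\end{remark}

Let $D(p)$ be the distance of Definition~\ref{dist}, measured in the product MDP instead. Then
\begin{equation}\label{trunc}
d(p,t)=\begin{cases}D(p)&\text{if }D(p)\le T-t,\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
Replacing $d$ by $D$ therefore changes neither \eqref{init} nor the sets $Act(z)$. It can change $\go$ only where $d=\infty$, and nothing below depends on the actions taken there. It does change Assumption~\ref{timed}, into the following.

\begin{assumption}\label{untimed}
Every feasible transition $p\to p'$ of the product MDP satisfies $D(p')\le D(p)+1$.
\end{assumption}

Under this assumption Alg.~2 can violate \eqref{goal}, so we also consider it with the flag of \cite{lin23}.

\smallskip\noindent\textbf{Alg.~3 (learning with a flag).} Run Alg.~2, except that once an empty set $Act(z)$ is met, $\go$ is used until acceptance or the end of the episode.

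\smallskip
To analyze either algorithm, fix an episode $z_t=(p_t,t)$, $0\le t\le T$, and condition on all earlier episodes. Take independent coins $\xi_0,\dots,\xi_{T-1}\in\{0,1\}$ with $\Pr(\xi_t=1)=\epsilon$, and put $X_t=\xi_t+\dots+\xi_{T-1}$, with $X_T=0$.

When $\go$ is used at a state with $0<d(z_t)<\infty$, some successor of distance $d(z_t)-1$ has probability at least $1-\epsilon$. Assign mass $1-\epsilon$ of that successor to the outcome $\xi_t=0$, and all the remaining mass to $\xi_t=1$. Make all other random choices independently of the coins. This preserves the law of the episode, and $X_t$ is independent of the history up to $z_t$.

Let $u$ be the time just after the learner's last choice from $Act$ at a non-accepting state, with $u=0$ if there is no such choice. Under \eqref{init}, the state $z_u$ is certified: it is either initial or a successor under an unpruned action.

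\begin{lemma}\label{path}
Under Assumption~\ref{untimed}, if $d(z_u)+2X_u\le T-u$, then $z_T$ is accepting.
\end{lemma}

\begin{proof}
Otherwise no $z_t$ is accepting, and $\go$ is used from time $u$ on. We claim that
\[
D(p_t)+2X_t\le T-t\qquad(u\le t\le T).
\]
This holds at $u$. If it holds at $t<T$, then $0<d(z_t)<\infty$ by \eqref{trunc}. If $\xi_t=0$, then $D$ falls by one and $X$ is unchanged. If $\xi_t=1$, then $D$ rises by at most one and $2X$ falls by two. So the claim holds at $t+1$. At $t=T$ it gives $D(p_T)=0$, a contradiction.
\end{proof}

Let $m_k$ be the least integer $m$ with $\Pr(\Bin(k,\epsilon)\le m)\ge\pd$.

\begin{theorem}[Distance Without a Deadline]\label{weak}
Let Assumptions~\ref{known} and~\ref{untimed} and condition \eqref{init} hold. Then each episode satisfies the constraint with probability at least 1) $\pd$ under Alg.~3, and 2) $(\pd)^{m_T+1}$ under Alg.~2.
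\end{theorem}

\begin{proof}
1) Under Alg.~3, $u$ is the first time $t$ at which $t=T$, or $z_t$ is accepting, or $Act(z_t)=\emptyset$. It is thus a stopping time. Given the history up to $z_u$, the variable $X_u$ has law $\Bin(T-u,\epsilon)$. By Lemma~\ref{path}, the conditional probability of acceptance is at least $b(T-u,d(z_u))\ge\pd$.

2) Since $z_u$ is certified, $d(z_u)+2m_{T-u}\le T-u$. By Lemma~\ref{path}, acceptance occurs if all the events $E_t=\{X_t\le m_{T-t}\}$, $0\le t\le T$, occur. Each has probability at least $\pd$. Their thresholds lie in $\{0,\dots,m_T\}$, and among events with the same threshold the earliest implies the others. So only $m_T+1$ events, at most, need to be kept. Each is decreasing, that is, preserved when a coin changes from $1$ to $0$. Harris's inequality \cite{harris} states that decreasing events of independent coins occur together with probability at least the product of their probabilities. The bound follows.
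\end{proof}

\begin{remark}[The Three Cases]
The argument of \cite{aya} does not extend to Assumption~\ref{untimed}. Its Cases~2 and~3 apply the estimate for $\go$ on the event that all remaining sets $Act(z_t)$ are empty. This event depends on the future, and conditioning on it changes the transition law. Indeed, $z_{T-1}$ determines the final automaton state, so every episode that ends in an accepting state has $Act(z_{T-1})=A$ and belongs to Case~1.
\end{remark}

\section{Numerical Results}\label{example}
We now show by direct calculation that Alg.~2 can violate \eqref{goal} if Assumption~\ref{untimed} replaces Assumption~\ref{timed}.

Take $T=100$, $\epsilon=0.01$, and $\pd=0.7$. The agent occupies a cell $x\in\{0,\dots,97\}$, and only cell $0$ has the label $G$. The constraint is $[H^0G]^{[0,100]}$, that is, ``visit $G$ by time 100.'' Its relaxed automaton remains at $q_{init}$ until it reads $G$, and then accepts. There are two actions:
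\begin{itemize}
\item \emph{Stay} leaves $x$ unchanged.
\item \emph{Move} leads from $1\le x\le96$ to $x-1$ with probability $0.99$, and otherwise \emph{slips} to $x+1$. It leads surely from $97$ to $96$, and from $0$ to $0$.
\end{itemize}
We have $D(x,q_{init})=x+1$, since one last transition reads $G$. So Assumption~\ref{untimed} holds. Condition \eqref{init} holds because
\[
b(100,x+1)\ge b(100,98)=1.99\cdot0.99^{99}>0.73 .
\]

Start the first episode at $x=97$. Until $G$ is visited, define the slack $\sigma=100-t-(x+1)$, which is initially $2$. A Move without a slip preserves $\sigma$, a Stay lowers it by one, and a slip lowers it by two. For $\sigma\ge0$, $\go$ selects Move.

States with $\sigma=2$ are certified, and states with $\sigma<0$ are not. A state with $\sigma\in\{0,1\}$ is certified exactly when $0.99^{100-t}\ge0.7$, that is, when $t\ge65$. Hence Alg.~2 behaves as follows before $G$ is visited.
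\begin{itemize}
\item If $\sigma=2$ and $t\le63$, Stay is pruned and Move is taken.
\item If $\sigma=2$ and $t\ge64$, both actions are allowed.
\item If $\sigma=1$ and $t\ge65$, only Stay is allowed.
\item If $\sigma=0$, Stay is pruned and Move is taken. A slip then leads to a state with $x>100-t$, from which $G$ cannot be visited in this episode.
\end{itemize}

Suppose first that the earliest slip occurs in the action at some time $t\in\{1,\dots,63\}$. The slack becomes $0$, so success requires that no further slip occur. For each $t$, the resulting path contains one slip and at least $96$ steps of probability $0.99$. Together these paths have probability at most $0.63\cdot0.99^{96}$.

Otherwise, with probability $0.99^{63}$, the agent is at $x=33$ at time $64$, with $\sigma=2$. Let $\theta$ be the probability that the learner now chooses Stay. After that choice it must Stay once more, and it then succeeds with probability $0.99^{33}$. After choosing Move it succeeds with probability at most one. Therefore
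\[
\Pr(G\text{ is visited})\le(0.63+\theta)\,0.99^{96}+(1-\theta)\,0.99^{63}.
\]
Since $0.99^{96}<0.382$ and $0.99^{63}<0.531$, this is below $0.698<\pd$ for every $\theta\ge1/2$, and below $0.623$ for $\theta=1$.

In the first episode, the Q-values at time $64$ still have their initial values when this choice is made. A zero Q-table with uniform tie-breaking and uniform exploration thus gives $\theta=1/2$, for any rewards and any exploration rate. A greedy learner whose table favors Stay has $\theta=1$. Both violate \eqref{goal}.

This is consistent with Theorem~\ref{main}, because a slip at $\sigma=0$ takes $d$ from a finite value to $\infty$. Here $m_T=1$, so Theorem~\ref{weak} guarantees $0.7$ with the flag and $0.49$ without it.

\section{Conclusion}
The constraint satisfaction theorem of \cite{aya}, as stated, follows from the invariance of the set of states at finite distance. If distance is measured without the deadline, the statement fails for the original algorithm. It then holds for the algorithm with a flag, by one pathwise inequality and one stopping time. A question for future work is how far the bound $(\pd)^{m_T+1}$ for the original algorithm can be improved.

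\end{document}
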